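# A Short Proof of the Geometric Interpretation of Semidefinite Relaxations for Collision-Free Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the semidefinite relaxation of Graesdal, Amice, Parrilo, and Tedrake for planning a polynomial path among spherical obstacles in $\mathbb R^n$. Their main theorem says that every minimizer of the relaxation describes a globally optimal path in a space with additional dimensions. We prove it in a few lines from the fact that $F$ and $F^TF$ have the same kernel. One computation gives both the lower bound and the recovery of an optimal path, with no auxiliary relaxation and no case distinction. The dimension bound and the criteria for tightness and recovery follow, without assuming that a minimizer exists. We also prove the theorem for paths with several segments, where the number of additional dimensions is bounded independently of the number of segments.

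## I. Introduction

Planning a smooth trajectory around obstacles is a nonconvex problem, even when the robot is a point and the obstacles are balls. A semidefinite relaxation replaces it with a convex problem, whose solution may describe a path that runs through the obstacles. To use such a relaxation, one would like to know what its solutions mean and when they are exact.

Graesdal et al. [1] answered both questions for polynomial trajectories. Their relaxation solves the planning problem in which the robot may leave $\mathbb R^n$ through $\rho$ extra dimensions, for the best choice of $\rho$. It is therefore tight precisely when extra dimensions do not lower the cost.

Their proof has two stages. The lower bound [1, Thm. 2] is obtained by building a further relaxation for each $\rho$ and showing, by two inclusions, that its feasible set projects onto that of the original relaxation. The recovery theorem [1, Thm. 3] then checks feasibility in the opposite direction, treating $\rho=0$ and $\rho>0$ separately. In total, feasible points are transferred four times among three kinds of program.

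In this paper, we replace these steps with one equivalence. A lifted path is encoded by a block matrix $F$, and the semidefinite variable of the relaxation is $F^TF$. For a fixed matrix $W$, the boundary conditions of the path read $FW=0$, and the boundary and tightening constraints of the relaxation read $F^TFW=0$. These equations are equivalent, while the costs and the obstacle constraints agree term by term.

## II. Related Works

The theorem is due to [1], whose proof is the only earlier one we know of. We borrow two observations from that paper. The implication $V^TVA=0\Rightarrow VA=0$ appears in its recovery argument. The matrix $W$ appears, up to sign, in [1, Sec. V-C], where it certifies the failure of strict feasibility.

The closest earlier argument comes from sensor network localization. So and Ye [2] study a relaxation with the same block matrix inequality, and factor its slack to obtain a realization of the network in a higher dimension. The lifting used here is theirs. The correspondence between rank bounds and factorizations also underlies the method of Burer and Monteiro [3].

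Our two supplementary results have precedents as well. Joining vector configurations by an orthogonal map is a standard step in positive semidefinite matrix completion; see Laurent and Varvitsiotis [4, Lemma 2]. Relaxations by vector lifting and by matrix lifting were compared for quadratic matrix programs by Beck [5] and by Ding, Ge, and Wolkowicz [6].

Our ingredients are thus classical. The contribution is a shorter proof, obtained by applying the kernel identity to the whole block matrix, so that both directions are settled together.

## III. Motion Planning

In this section, we define the planning problems of [1], for any number of obstacles of any radii.

### A. Polynomial Curves

Let $d\ge1$, let the entries of $b_d(s)\in\mathbb R^{d+1}$ be a basis for the polynomials of degree at most $d$, and choose $u$ with $u^Tb_d(s)=1$. A path is a curve $\gamma(s)=\Gamma b_d(s)$ on $[0,1]$, with $\Gamma\in\mathbb R^{n\times(d+1)}$. For a fixed order $k$, its cost is

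$$
\int_0^1\|\gamma^{(k)}(s)\|^2\,ds=\operatorname{tr}(G\,\Gamma^T\Gamma),\qquad G=\int_0^1 b_d^{(k)}(s)\,b_d^{(k)}(s)^T\,ds .
$$

Derivatives of orders $0,\dots,\ell$ are prescribed at both endpoints. We write this as $\Gamma A=B$, where $A$ has columns $b_d^{(i)}(0)$ and $b_d^{(i)}(1)$ for $0\le i\le\ell$, and $B$ holds the prescribed values.

### B. Certifying Collision-Avoidance

Obstacle $j\in\{1,\dots,m\}$ is the open ball with center $c_j\in\mathbb R^n$ and radius $r_j$. Let $\mathcal K_j$ be the set of symmetric matrices $H$ for which there are $Q_0,Q_1\succeq0$ satisfying the polynomial identity

$$
b_d^THb_d-r_j^2=b_d^TQ_0b_d+s(1-s)\,b_{d-1}^TQ_1b_{d-1}. \tag{1}
$$

In [1], this identity is written $\mathcal L(H,Q_0,Q_1)=0$. By the Markov–Lukács theorem [7, §1.21], a polynomial of degree at most $2d$ is nonnegative on $[0,1]$ exactly when it has the form on the right of (1). Hence $\gamma$ avoids obstacle $j$ if and only if $(\Gamma-c_ju^T)^T(\Gamma-c_ju^T)\in\mathcal K_j$. This explains the constraints below, but our proofs use no property of the sets $\mathcal K_j$.

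### C. The Lifted Problems

For $\rho\in\mathbb N=\{0,1,\dots\}$, give the path $\rho$ further coordinates $Vb_d(s)$, with $V\in\mathbb R^{\rho\times(d+1)}$. Padding the obstacle centers and the boundary data with zeros yields

$$
\begin{aligned}
\min_{\Gamma,V}\quad&\operatorname{tr}\big(G(\Gamma^T\Gamma+V^TV)\big)\\
\text{s.t.}\quad&(\Gamma-c_ju^T)^T(\Gamma-c_ju^T)+V^TV\in\mathcal K_j\quad\text{for all }j,\\
&\Gamma A=B,\qquad VA=0 .
\end{aligned}
\tag{$\mathrm P_\rho$}
$$

The original planning problem is $(\mathrm P_0)$.

## IV. Semidefinite Relaxation

The relaxation of [1] has the variables $\Gamma$ and a symmetric matrix $X$ of order $d+1$:

$$
\begin{aligned}
\min_{\Gamma,X}\quad&\operatorname{tr}(GX)\\
\text{s.t.}\quad&X-\Gamma^Tc_ju^T-uc_j^T\Gamma+\|c_j\|^2uu^T\in\mathcal K_j\quad\text{for all }j,\\
&\Gamma A=B,\qquad XA=\Gamma^TB,\\
&Z:=\begin{bmatrix}I_n&\Gamma\\ \Gamma^T&X\end{bmatrix}\succeq0 .
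\end{aligned}
\tag{SDP}
$$

We call $\Lambda=X-\Gamma^T\Gamma$ the *slack* of $(\Gamma,X)$. We write $c_\rho^*$ and $c^*_{\rm SDP}$ for the infima of $(\mathrm P_\rho)$ and (SDP), with the value $+\infty$ for an infeasible program.

## V. Theoretical Results

We state the main theorem first, followed by its consequences and its extension to several segments. The proofs are in Appendix B. The relation to the Shor relaxation is independent of these results and is treated in Appendices A and C.

### A. Geometric Interpretation

**Theorem 1.** *Let $\rho\in\mathbb N$, $\Gamma\in\mathbb R^{n\times(d+1)}$, $V\in\mathbb R^{\rho\times(d+1)}$, and $X=\Gamma^T\Gamma+V^TV$. Then $(\Gamma,V)$ is feasible for $(\mathrm P_\rho)$ if and only if $(\Gamma,X)$ is feasible for (SDP), and the two points have the same cost. Consequently:*

*(a) $c_\rho^*\ge c^*_{\rm SDP}$;*

*(b) if $(\Gamma,X)$ is optimal for (SDP), then $(\Gamma,V)$ is optimal for $(\mathrm P_\rho)$ and $c^*_\rho=c^*_{\rm SDP}$.*

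Part (a) is [1, Thm. 2]. Part (b) applies to every factorization $\Lambda=V^TV$ of the slack of every minimizer, and its case $\rho=\operatorname{rank}\Lambda$ is [1, Thm. 3].

Because the equivalence holds at all points, it identifies each lifted problem with a rank-constrained version of the relaxation. Let $f=\max\{0,\ d+1-2(\ell+1)\}$.

**Corollary 1.** *The map $(\Gamma,V)\mapsto(\Gamma,\Gamma^T\Gamma+V^TV)$ sends the feasible set of $(\mathrm P_\rho)$ onto the set of feasible points of (SDP) with $\operatorname{rank}\Lambda\le\rho$. Every feasible point of (SDP) has $\operatorname{rank}\Lambda\le f$. Hence*

$$
c_0^*\ge c_1^*\ge\dots\ge c_f^*=c_{f+1}^*=\dots=c^*_{\rm SDP}. \tag{2}
$$

This contains the monotonicity theorem and the dimension bound [1, Thm. 1 and Lemma 4]. It also gives $c^*_{\rm SDP}=\min_\rho c_\rho^*$ whether or not the relaxation has a minimizer.

### B. When is the Relaxation Tight?

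The criterion of [1, Thm. 4] can be read from (2), and a single lifted problem decides it.

**Corollary 2.** *The following are equivalent: (i) $c^*_{\rm SDP}=c_0^*$; (ii) $c_\rho^*=c_0^*$ for all $\rho\in\mathbb N$; (iii) $c_f^*=c_0^*$.*

### C. Recovering a Minimizer

The next statement is [1, Thm. 5], with its hypothesis required only for $\rho=f$.

**Corollary 3.** *If every minimizer of $(\mathrm P_f)$ equals $(\Gamma^*,0)$, then every minimizer of (SDP) equals $(\Gamma^*,(\Gamma^*)^T\Gamma^*)$.*

### D. Extension to Multiple Segments

A relaxation for $N\ge2$ segments is described in [1, Sec. V-D], although the theorems there are proved for one segment. Split $(A,B)$ into start data $(A_{\rm s},B_{\rm s})$ for segment $1$ and goal data $(A_{\rm g},B_{\rm g})$ for segment $N$. The other segments have no boundary data. Put $J_t=[\,b_d(t)\ \cdots\ b_d^{(\eta)}(t)\,]$ for $t=0,1$.

In the lifted problem, each $(\Gamma_i,V_i)$ satisfies the constraints of $(\mathrm P_\rho)$ with its own boundary data, and the costs are summed. Continuity of order $\eta$ requires

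$$
\Gamma_iJ_1=\Gamma_{i+1}J_0,\qquad V_iJ_1=V_{i+1}J_0\qquad(1\le i<N). \tag{3}
$$

In the relaxation, each $(\Gamma_i,X_i)$ likewise satisfies the constraints of (SDP), the costs are summed, and the first equation in (3) is kept. There are also cross matrices $C_i$, $1\le i<N$, subject to

$$
\begin{gathered}
X_iJ_1=C_iJ_0,\qquad C_i^TJ_1=X_{i+1}J_0,\\
C_1^TA_{\rm s}=\Gamma_2^TB_{\rm s},\qquad C_{N-1}A_{\rm g}=\Gamma_{N-1}^TB_{\rm g},\\
\begin{bmatrix}I_n&\Gamma_i&\Gamma_{i+1}\\ \Gamma_i^T&X_i&C_i\\ \Gamma_{i+1}^T&C_i^T&X_{i+1}\end{bmatrix}\succeq0 .
\end{gathered}
\tag{4}
$$

**Theorem 2.** *Let $\rho\in\mathbb N$, and let $(\Gamma_i,X_i)_{i=1}^N$ have slacks $\Lambda_i$. The following are equivalent:*

*(i) these matrices extend to a feasible point of the relaxation, and $\operatorname{rank}\Lambda_i\le\rho$ for all $i$;*

*(ii) there is a feasible path $(\Gamma_i,V_i)_{i=1}^N$ in $\mathbb R^{n+\rho}$ with $V_i^TV_i=\Lambda_i$ for all $i$.*

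*The two costs agree. In particular, every minimizer of the relaxation yields a globally optimal path with $\rho=\max_i\operatorname{rank}\Lambda_i\le d+1$, whatever the value of $N$.*

## VI. Conclusion

The geometric interpretation of the relaxation follows from the identity $\ker F^TF=\ker F$, applied to one block matrix. The argument is indifferent to the cost matrix $G$ and to the sets $\mathcal K_j$. For the same reason, it does not explain why only $\rho\le1$ occurs in the experiments of [1], and we leave that question open.

## Appendix

### A. Connection to the Shor Relaxation

For completeness, we also recover the symmetry reduction [1, Thm. 6], without averaging over a group. Let $y=\operatorname{vec}\Gamma$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $E_a=I_{d+1}\otimes e_a$. The partial trace of a symmetric matrix $Y$ of order $n(d+1)$ is $\operatorname{tr}_nY=\sum_aE_a^TYE_a$.

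The Shor relaxation has the variables $(y,Y)$. Its cost and obstacle constraints are those of (SDP) at $X=\operatorname{tr}_nY$, and its remaining constraints are

$$
(A^T\otimes I_n)y=\operatorname{vec}B,\qquad (A^T\otimes I_n)Y=(\operatorname{vec}B)\,y^T,\qquad S:=Y-yy^T\succeq0 .
$$

Call $(y,Y)$ *invariant* if $S$ commutes with $I_{d+1}\otimes Q$ for every $Q\in O(n)$.

**Theorem 3.** *The map $(y,Y)\mapsto(\Gamma,\operatorname{tr}_nY)$ sends feasible points of the Shor relaxation to feasible points of (SDP) with the same cost. It restricts to a bijection from the invariant feasible points onto the feasible set of (SDP).*

### B. Proofs for the Theoretical Results

*Proof of Theorem 1.* Since $X=\Gamma^T\Gamma+V^TV$, the two costs are the same expression, and so are the obstacle constraints. Set

$$
F=\begin{bmatrix}I_n&\Gamma\\0&V\end{bmatrix},\qquad W=\begin{bmatrix}-B\\A\end{bmatrix}.
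$$

Then $Z=F^TF\succeq0$. The remaining constraints of $(\mathrm P_\rho)$ and of (SDP) say, respectively, that

$$
FW=\begin{bmatrix}\Gamma A-B\\VA\end{bmatrix}\qquad\text{and}\qquad F^TFW=\begin{bmatrix}\Gamma A-B\\XA-\Gamma^TB\end{bmatrix}
$$

vanish. These conditions are equivalent, because $F^TFw=0$ implies $\|Fw\|^2=w^TF^TFw=0$.

Thus every cost achieved in $(\mathrm P_\rho)$ is achieved in (SDP), which proves (a). In (b), the point $(\Gamma,V)$ is feasible and has cost $c^*_{\rm SDP}$, so it is optimal by (a). ∎

*Proof of Corollary 1.* By Theorem 1, the image of a feasible point is feasible, and its slack $V^TV$ has rank at most $\rho$.

Conversely, let $(\Gamma,X)$ be feasible for (SDP). Evaluating the quadratic form of $Z$ at $(-\Gamma x,x)$ gives $x^T\Lambda x\ge0$ for all $x$. So $\Lambda=V^TV$ for some $V$ with $r=\operatorname{rank}\Lambda$ linearly independent rows. For any $\rho\ge r$, pad $V$ with zero rows. Theorem 1 shows that the result is a feasible preimage in $(\mathrm P_\rho)$.

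In particular, $VA=0$. The $r$ independent rows of $V$ therefore represent polynomials of degree at most $d$ that are divisible by $s^{\ell+1}(1-s)^{\ell+1}$. These polynomials form a space of dimension $f$, so $r\le f$. The images thus increase with $\rho$ and fill the feasible set of (SDP) once $\rho\ge f$. Taking infima gives (2). ∎

*Proof of Corollary 2.* The two ends of (2) agree exactly when all its terms agree, and $c_f^*=c^*_{\rm SDP}$. ∎

*Proof of Corollary 3.* Let $(\Gamma,X)$ minimize (SDP). By Corollary 1, $X=\Gamma^T\Gamma+V^TV$ for some $V$ with $f$ rows. By Theorem 1(b), $(\Gamma,V)$ minimizes $(\mathrm P_f)$, so $\Gamma=\Gamma^*$ and $V=0$. ∎

*Proof of Theorem 2.* The proof of Theorem 1 holds for arbitrary, possibly empty, matrices $A$ and $B$. It therefore accounts for the cost and the constraints of each segment, and only the junctions remain.

Assume (ii), so that $\operatorname{rank}\Lambda_i\le\rho$, and set $C_i=\Gamma_i^T\Gamma_{i+1}+V_i^TV_{i+1}$. The equations in (4) follow by substituting (3) and the boundary conditions. The block matrix in (4) is positive semidefinite because it is the Gram matrix of the columns of

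$$
\begin{bmatrix}I_n&\Gamma_i&\Gamma_{i+1}\\0&V_i&V_{i+1}\end{bmatrix}.
$$

Assume (i), and factor each $\Lambda_i=V_i^TV_i$ with $\rho$ rows, as in the proof of Corollary 1. The first line of (4) gives

$$
J_1^TX_iJ_1=J_1^TC_iJ_0=J_0^TX_{i+1}J_0 .
$$

Subtracting the Gram matrix of $\Gamma_iJ_1=\Gamma_{i+1}J_0$ shows that $\|V_iJ_1x\|=\|V_{i+1}J_0x\|$ for all $x$. So $V_{i+1}J_0x\mapsto V_iJ_1x$ is a well-defined linear isometry between subspaces of $\mathbb R^\rho$, and it extends to some $R\in O(\rho)$. Replacing $V_{i+1}$ by $RV_{i+1}$ preserves $V_{i+1}^TV_{i+1}$ and establishes (3) at junction $i$, without affecting earlier junctions. Doing this for $i=1,\dots,N-1$ in order proves (ii).

Finally, (ii)⇒(i) shows that no lifted path costs less than the optimal value of the relaxation. Applied to a minimizer, (i)⇒(ii) gives a path that attains this value. ∎

### C. Proof for Symmetry Reduction

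*Proof of Theorem 3.* The costs and obstacle constraints agree by definition, and both programs impose $\Gamma A=B$. The vectors $E_a^Ty$ are the transposed rows of $\Gamma$, so $\operatorname{tr}_n(yy^T)=\Gamma^T\Gamma$ and $\Lambda=\operatorname{tr}_nS$. Given $\Gamma A=B$, and taking a Schur complement in $Z$, the remaining constraints of the two programs are

$$
S\succeq0,\quad S(A\otimes I_n)=0\qquad\text{and}\qquad\Lambda\succeq0,\quad\Lambda A=0 .
$$

The first pair implies the second, since $\Lambda=\sum_aE_a^TSE_a$ and the columns of $E_aA=A\otimes e_a$ are columns of $A\otimes I_n$.

At an invariant point, each $n\times n$ block of $S$ commutes with all sign changes and permutations of coordinates, and so is a multiple of $I_n$. The invariant points are therefore exactly those with $S=\frac1n\Lambda\otimes I_n$. For these, $\Lambda$ determines $S$ and the two pairs of constraints are equivalent. ∎
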